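\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\W}{\mathcal{W}}
\newcommand{\gm}{\gamma_{\max}}
\newcommand{\xhdr}[1]{\medskip\noindent{\bfseries #1.}}

\title{A Short Convergence Proof for\\ Incremental Gradient Descent on Coresets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Incremental gradient (IG) methods become cheaper when they run on a weighted subset of the data whose gradient is within $\epsilon$ of the full gradient. Mirzasoleiman, Bilmes and Leskovec justify their subset selection method CRAIG by two convergence theorems for $\mu$-strongly convex risks, one with smoothness and one without. Here we derive both from one elementary lemma: an epoch with stepsize $\alpha_k\le 1/\mu$ shrinks the distance to a suitable ball around the optimum by the factor $1-\alpha_k\mu$. The rates follow by a one-line induction, with no appeal to Chung's lemma. The argument also gives more, including the optimal limiting radius $\epsilon/\mu$ in both settings. Parts of the original statements are false as printed. We give counterexamples and prove the statements with corrections.
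\end{abstract}

\section{Introduction}

The cost of training a model grows with the number of examples visited in each pass over the data. Consider the empirical risk minimization problem
\begin{equation}\label{eq:problem}
w_*=\arg\min_{w\in\W}f(w),\qquad f=\sum_{i\in V}f_i,\qquad V=\{1,\dots,n\},
\end{equation}
with convex components $f_i$ and a $\mu$-strongly convex sum. The CRAIG method of \citet{mbl}, henceforth MBL, replaces $f$ by a weighted sum $g$ of $r$ components such that $\|\nabla f-\nabla g\|\le\epsilon$. Their main results, Theorems 1 and 2, bound the distance $d_k$ to $w_*$ after $k$ epochs of incremental gradient descent (IG) on $g$, with stepsizes $\alpha_k=\alpha/k^\tau$.

Three things make the existing proof long. First, comparing the iterates with $w_*$ produces a recursion of the form
\[
d_k^2\le(1-\alpha_k\mu)d_{k-1}^2+2\alpha_k\epsilon\,d_{k-1}+O(\alpha_k^2),
\]
whose middle term has to be estimated separately. Second, the two error terms decay at different speeds. MBL handle them by extending one lemma of \citet{chung} through Taylor expansions and quoting another. Third, the smooth case has a different recursion, which they derive by comparing averaged Hessians of $f$ and $g$.

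Here we measure progress towards the ball of radius $\epsilon/\mu$ around $w_*$. At distance $x$ outside this ball, $g$ has outward slope at least $\mu x$, a bound in which $\epsilon$ no longer appears. The key step is to compare the iterate with a point a prescribed distance further in along the same ray. This gives a linear contraction for the unsquared distance even without smoothness. The smooth and nonsmooth cases then obey the same inequality, and one argument covers both of them for every $\tau\in[0,1]$. The complete proof consists of Section~\ref{sec:slope} and Appendix~\ref{app}.

The printed theorems need two substantive corrections. The constant $R$ in MBL's Theorem~1 can be too small, and for $\tau=1$ both theorems fail when $\alpha\mu$ is small. Section~\ref{sec:rates} says exactly what changes, and Section~\ref{sec:examples} gives the counterexamples.

\section{Related Work}

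Convergence rates for IG on the full data are due to \citet{nb01} for nonsmooth components and to \citet{gop} for smooth ones. These are the closest earlier analyses. Inequality \eqref{eq:nb} below is that of Nedi\'c and Bertsekas. Our smooth case follows G\"urb\"uzbalaban et al.\ in viewing an epoch as a perturbed gradient step, and they also identified the condition $\alpha\mu>1$. We reprove what we use from both.

Bounded gradient errors are a classical subject. The radius $\epsilon/\mu$ is well known for smooth gradient descent \citep{polyak}, and subgradient methods were treated by \citet{sz} and \citet{nb10}. For gradient-matching subsets, \citet{gradmatch} bound function values for gradient descent and stochastic gradient descent, with an error proportional to the size of the domain. They do not treat IG, and we know of no later proof of MBL's theorems.

Reference points that move with the iterate were used by \citet{zg} to bound the last function value of the subgradient method. \citet{lz} and \citet{cd} carried this idea over to incremental methods. What we add is a choice of reference point that removes the bias and linearizes the distance recursion. Solving such a recursion by induction is standard \citep{njls}, and our constant $\kappa$ also appears in the non-asymptotic Chung lemma of \citet[Lemma~2.4]{jlmq}.

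\section{Coresets and the Ball Around the Optimum}

We first fix the assumptions, and then extract the one geometric property of a coreset that we need.

\subsection{Gradient-matching Coresets}

Let $\W\subset\mathbb R^m$ be closed and convex, with nonempty interior (otherwise work in its affine hull). Let each $f_i:\mathbb R^m\to\mathbb R$ be convex, and let $f$ be $\mu$-strongly convex. As in MBL's proofs, any regularizer is included in the components. Where $f_i$ is not differentiable, $\nabla f_i$ denotes a fixed choice of subgradient, and gradients of sums are taken termwise. We assume $\|\nabla f_i\|\le C$ on $\W$, with $C>0$.

CRAIG returns a set $S\subseteq V$ of size $r$ and positive weights $\gamma_j$, the sizes of the clusters in a partition of $V$. We use only that
\begin{equation}\label{eq:coreset}
\sum_{j\in S}\gamma_j=n,\qquad \|\nabla f-\nabla g\|\le\epsilon\ \text{ on }\W,\qquad\text{where } g=\sum_{j\in S}\gamma_jf_j .
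\end{equation}
In particular, $g$ need not be strongly convex. Write
\[
\gm=\max_j\gamma_j\ge n/r\ge1,\qquad G=nC,\qquad \rho=\epsilon/\mu,\qquad x_+=\max\{x,0\}.
\]

\subsection{Lower Bound on the Outward Slope}\label{sec:slope}

For $w\in\W$, strong convexity and the minimality of $w_*$ give
\[
\langle\nabla f(w),w-w_*\rangle\ \ge\ f(w)-f(w_*)+\tfrac\mu2\|w-w_*\|^2\ \ge\ \mu\|w-w_*\|^2 .
\]
Since $\|\nabla f(w)\|\le G$, it follows that
\begin{equation}\label{eq:trivial}
\|w-w_*\|\le G/\mu .
\end{equation}
By \eqref{eq:coreset}, it also follows that on any segment in $\W$ starting at $w_*$, the slope of $g$ at distance $\rho+x$ from $w_*$ is at least $\mu(\rho+x)-\epsilon=\mu x$. Now let $h=(\|w-w_*\|-\rho)_+$, and let $y$ be reached by moving a distance $t\in[0,h]$ from $w$ towards $w_*$. Integrating the slope gives
\begin{equation}\label{eq:slope}
g(w)-g(y)\ \ge\ \int_{h-t}^{h}\mu x\,dx\ =\ \tfrac\mu2\,t(2h-t).
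\end{equation}

\section{Convergence Rate Analysis}\label{sec:rates}

We state one theorem for both settings and then read off the two theorems of MBL. The proofs are in Appendix~\ref{app}.

\subsection{Incremental Gradient on a Coreset}

Fix $\alpha>0$ and $\tau\in[0,1]$, and let $\alpha_k=\alpha/k^\tau$. In epoch $k\ge1$, label the elements of $S$ as $1,\dots,r$ in any order, possibly depending on $k$, and set
\begin{equation}\label{eq:ig}
x_0=w_{k-1},\qquad x_j=x_{j-1}-\alpha_k\gamma_j\nabla f_j(x_{j-1}),\qquad w_k=x_r .
\end{equation}
Thus $w_k$ is the iterate after $k$ epochs, and $d_k=\|w_k-w_*\|$. As is implicit in MBL, all iterates are assumed to lie in $\W$, where the hypotheses hold. We consider two settings.
\begin{itemize}
\item In the \emph{general setting} nothing more is assumed, and each step of \eqref{eq:ig} may be followed by projection onto $\W$. Put $p=\frac12$ and $L=\mu$.
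\item In the \emph{smooth setting} each $f_i$ is twice continuously differentiable, with $\beta_i$-Lipschitz gradient on $\W$. Put $\beta=\sum_{i\in V}\beta_i$, $p=1$ and $L=\beta\gm$.
\end{itemize}
In both settings $L\ge\mu$. The error caused by visiting the components one at a time is measured by
\[
s_k=\frac G\mu\,(\alpha_kL)^p .
\]

\subsection{Convergence Rate in Both Settings}

\begin{theorem}\label{thm:main}
In either setting, the iterates satisfy the following.
\begin{itemize}
\item[(i)] If $\tau=1$ and $\alpha\mu>p$, then $d_k\le\epsilon/\mu+\kappa s_{k+1}$ for all $k\ge0$, where $\kappa=\alpha\mu/(\alpha\mu-p)$.
\item[(ii)] If $0<\tau\le1$, then $\limsup_k d_k\le\epsilon/\mu$. If $0<\tau<1$, then $d_k\le\epsilon/\mu+O(k^{-p\tau})$.
\item[(iii)] If $\tau=0$, then $d_k\le\epsilon/\mu+s_1+(1-\alpha\mu)_+^k\,(d_0-s_1)_+$ for all $k\ge0$.
\end{itemize}
\end{theorem}

The gradient error therefore costs an additive $\epsilon/\mu$ and does not affect the rate. Section~\ref{sec:examples} shows that neither this radius nor the threshold $\alpha\mu>p$ can be improved.

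\subsection{Convergence for Strongly Convex $f$}

When $\tau=1$ and $\alpha\mu>p$, write $\lambda=\kappa n/(r\gm)$.

\begin{corollary}[MBL's Theorem 1, corrected]\label{cor:general}
In the general setting, let $R$ satisfy $\mu d_k\le R$ for all $k$. By \eqref{eq:trivial}, both $R=nC$ and $R=r\gm C+\epsilon$ qualify.
\begin{itemize}
\item[(i)] If $\tau=1$ and $\alpha\mu>\frac12$, then $d_k^2\le2\epsilon R/\mu^2+\lambda^2\alpha r^2\gm^2C^2/(k\mu)$.
\item[(ii)] If $0<\tau\le1$, then $\limsup_kd_k^2\le2\epsilon R/\mu^2$. This also holds for every $R\ge\epsilon/2$.
\item[(iii)] If $\tau=0$ and $\alpha\mu\le2$, then $d_k^2\le(1-\alpha\mu)^{k+1}d_0^2+2\epsilon R/\mu^2+\alpha r^2\gm^2C^2/\mu$.
\end{itemize}
\end{corollary}

The property $\mu d_k\le R$ is the one that MBL's proof uses. Their printed value $R=\min\{d_0,(r\gm C+\epsilon)/\mu\}$ need not have it, and with that value all three parts can fail.

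\subsection{Convergence for Smooth and Strongly Convex $f$}

\begin{corollary}[MBL's Theorem 2, corrected]\label{cor:smooth}
In the smooth setting, the following hold.
\begin{itemize}
\item[(i)] If $\tau=1$ and $\alpha\mu>1$, then $d_k\le2\epsilon/\mu+\lambda\,\alpha\beta Cr\gm^2/(k\mu)$.
\item[(ii)] If $0<\tau\le1$, then $\limsup_kd_k\le2\epsilon/\mu$.
\item[(iii)] If $\tau=0$ and $\alpha\mu\le2$, then $d_k\le(1-\alpha\mu)^kd_0+2\epsilon/\mu+\alpha\beta Cr\gm^2/\mu$.
\end{itemize}
\end{corollary}

Apart from the value of $R$, parts (ii) and (iii) of both corollaries are the printed bounds. The condition $\alpha\mu\le2$ is weaker than the stepsize conditions in MBL's proofs. It is also needed, since for $\alpha\mu>2$ and $d_0>0$ the right-hand sides in (iii) are negative for some $k$.

Part (i) is printed for every $\alpha>0$ and with $1$ in place of $\lambda$, which is false in both theorems. We recover the printed constant for all $k$ whenever $\lambda\le1$, for instance when $\alpha\mu\ge2p$ and the largest weight is at least twice the average. In general the factor must blow up as $\alpha\mu\downarrow p$, although we do not claim that $\lambda$ is the best factor for each $\alpha$. If $\epsilon>0$, Theorem~\ref{thm:main}(ii) also gives the printed form of (i) for every $\alpha>0$ and all large $k$, with any $R>\epsilon/2$. MBL's own argument for (i) is asymptotic, as their sequence lemma leaves an $o(1)$ remainder when $\tau=1$.

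\section{Examples}\label{sec:examples}

These examples show why the corrections are needed. The convergence proof does not use them.

\xhdr{The radius $\epsilon/\mu$ is attained, and the printed $R$ is too small}
On $\W=[-1,1]$, take $f_1=\frac\mu4(w-1)^2$ and $f_2=\frac\mu4(w+1)^2$, so that $w_*=0$. By symmetry we may suppose that CRAIG with $r=1$ returns $S=\{1\}$ and $\gamma_1=2$. Then $\epsilon=C=\mu$ and $1-w_k=(1-\alpha_k\mu)(1-w_{k-1})$. For $\alpha\mu\le1$ the iterates stay in $\W$, and $d_k\to1=\epsilon/\mu$.

The bounds in MBL's Theorem~1 tend to $2R/\mu$, plus $4\alpha\mu$ if $\tau=0$, where $R=\min\{d_0,3\}$. For small $\alpha$, all three fail when $d_0=0$. When $\mu>6$ they fail even with $R=3$.

\xhdr{For $\tau=1$, the constant must blow up at $\alpha\mu=p$}
Suppose that $u_k\ge0$ and $u_k\ge(1-c/k)u_{k-1}+\alpha^2/k^2$ for all $k\ge1$. Then
\begin{equation}\label{eq:lower}
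\limsup_k\,ku_k\ge\alpha^2/(c-1)_+ ,
\end{equation}
with the right side read as $\infty$ for $c\le1$. Indeed, $ku_k-(k-1)u_{k-1}\ge\alpha^2/k-(c-1)u_{k-1}$. If eventually $ku_k\le B$ with $(c-1)_+B<\alpha^2$, these increments would sum to $+\infty$, a contradiction. Both examples below have $S=V$, $\epsilon=0$, $\mu=1$ and $w_0=w_*=0$.

For the smooth setting, in the spirit of the examples of \citet{gop}, take $f_1=w$ and $f_2=\frac12w^2-w$ on $[-2,4]$, with $\alpha\le2$. Here $\beta=1$, $C=3$ and $w_k=(1-\alpha_k)w_{k-1}+\alpha_k^2$. Thus $w_k\in[0,4]$, and the inner iterates $w_{k-1}-\alpha_k$ lie in $\W$. The printed bound is $kw_k\le6\alpha$. By \eqref{eq:lower} with $c=\alpha$, it fails for all $\alpha<6/5$, and no constant works for $\alpha\le1$.

For the general setting, take the single component $f=\frac12\|w\|^2+\max\{0,w^{(1)},\dots,w^{(m)}\}$ on the unit ball, with $C=2$ and $\alpha\le1$. This is a variant of the function of \citet[Section~3.2.1]{nesterov}. For $k\le m$ we may choose the subgradient $w_{k-1}+e_k$ at $w_{k-1}$, where $e_k$ is the $k$th basis vector. Then $d_k^2=(1-\alpha_k)^2d_{k-1}^2+\alpha_k^2$, a recursion that does not depend on $m$. The printed bound is $kd_k^2\le4\alpha$. By \eqref{eq:lower} with $c=2\alpha$, it fails for each $\alpha<4/7$ once $m$ is large, and no dimension-free constant works for $\alpha\le\frac12$.

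\section{Conclusion}

Outside the ball of radius $\epsilon/\mu$ around the optimum, a gradient-matching coreset has the outward slope of a strongly convex function. Measuring distance to this ball reduces both convergence theorems for CRAIG to one contraction inequality, and gives the optimal limiting radius with or without smoothness.

\appendix

\section{Proofs of the Convergence Rates}\label{app}

Write $\delta_k=d_k-\rho$. We begin by showing that an epoch contracts the distance to the ball of radius $\rho+s$ around $w_*$.

\begin{lemma}\label{lem}
In either setting, for all $k\ge1$ and $s\ge s_k$,
\[
\delta_k-s\ \le\ (1-\alpha_k\mu)_+\,(\delta_{k-1}-s)_+ .
\]
\end{lemma}

\begin{proof}
If $\alpha_kL\ge1$, then $s\ge G/\mu\ge\delta_k$ by \eqref{eq:trivial} and we are done. So assume $\alpha_kL<1$, and put $a=\alpha_k\mu<1$ and $w=w_{k-1}$. Step $j$ has length at most $\alpha_k\gamma_jC$. Hence
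\[
\|x_j-w\|\le\ell_j:=\alpha_kC(\gamma_1+\dots+\gamma_j),\qquad \ell_0=0,\qquad \ell_r=\alpha_kG .
\]

\emph{General setting.} Let $y\in\W$. Projection onto $\W$ does not increase the distance to $y$, and $f_j$ is convex and $C$-Lipschitz on $\W$. Therefore
\begin{align*}
\|x_j-y\|^2-\|x_{j-1}-y\|^2
&\le-2\alpha_k\gamma_j\big(f_j(x_{j-1})-f_j(y)\big)+(\alpha_k\gamma_jC)^2\\
&\le-2\alpha_k\gamma_j\big(f_j(w)-f_j(y)\big)+2\alpha_k\gamma_jC\,\ell_{j-1}+(\alpha_k\gamma_jC)^2 .
\end{align*}
The last two terms add up to $\ell_j^2-\ell_{j-1}^2$, so summing over $j$ gives
\begin{equation}\label{eq:nb}
\|w_k-y\|^2\le\|w-y\|^2-2\alpha_k\big(g(w)-g(y)\big)+\alpha_k^2G^2 .
\end{equation}
Let $h=(\delta_{k-1})_+$, and choose $y$ by moving a distance $t=\min\{h,s\}$ from $w$ towards $w_*$. The triangle inequality gives $\delta_k\le h-t+\|w_k-y\|$. By \eqref{eq:nb}, \eqref{eq:slope} and $\alpha_k^2G^2=as_k^2\le as^2$,
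\[
\|w_k-y\|^2\le t^2-at(2h-t)+as^2 .
\]
If $h\le s$, the right side is $(1-a)h^2+as^2\le s^2$, so $\delta_k\le s$. If $h>s$, it equals $s^2-2as(h-s)$. The inequality $\sqrt X\le(X+s^2)/(2s)$ then gives $\|w_k-y\|\le s-a(h-s)$, and so $\delta_k\le s+(1-a)(h-s)$.

\emph{Smooth setting.} Let $T(x)=x-\alpha_k\nabla f(x)$. On $\W$ we have $\mu I\preceq\nabla^2f\preceq\beta I$, and $\alpha_k\beta<1$, so $T$ is $(1-a)$-Lipschitz there. By \eqref{eq:coreset} and \eqref{eq:ig},
\[
\|w_k-T(w)\|\le\alpha_k\epsilon+\alpha_k\sum_j\gamma_j\beta_j\ell_{j-1}\le\alpha_k\epsilon+\alpha_k^2LG\le a(\rho+s).
\]
The optimality condition $\langle\nabla f(w_*),w_k-w_*\rangle\ge0$ gives $d_k\le\|w_k-T(w_*)\|$. Hence $d_k\le a(\rho+s)+(1-a)d_{k-1}$. Subtracting $\rho+s$ from both sides finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

For (iii), iterate Lemma~\ref{lem} with $s=s_1$ and use $\delta_0\le d_0$. For the limit in (ii), fix any $s>0$. The lemma applies with this $s$ for all large $k$, and $\sum_k\alpha_k=\infty$, so $(\delta_k-s)_+\to0$.

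For the two rates, we show by induction that $\delta_k\le Ks_{k+1}$ for a constant $K\ge1$. Suppose that $\delta_{k-1}\le Ks_k$ and that
\begin{equation}\label{eq:cond}
\alpha_k\mu\le1,\qquad\alpha_k\mu\,(1-1/K)\ge p\tau/k .
\end{equation}
The lemma with $s=s_k$, followed by Bernoulli's inequality, gives
\[
\delta_k\le Ks_k\big(1-\alpha_k\mu(1-1/K)\big)\le Ks_k(1-p\tau/k)\le Ks_k(1+1/k)^{-p\tau}=Ks_{k+1}.
\]
It remains to start the induction. If $0<\tau<1$, there is a $k_0$ such that \eqref{eq:cond} holds for all $k>k_0$ and $K\ge2$. Take $K$ large enough to cover $k\le k_0$.

If $\tau=1$ and $c=\alpha\mu>p$, take $K=\kappa=(1-p/c)^{-1}$. Then \eqref{eq:cond} holds for all $k>c$. For $0\le k\le c$ we have $\alpha_{k+1}L\ge c/(c+1)$, so Bernoulli's inequality and \eqref{eq:trivial} give $\kappa s_{k+1}\ge\kappa(1+1/c)^{-p}\,G/\mu\ge G/\mu\ge\delta_k$. \qed

\subsection{Proof of Corollaries \ref{cor:general} and \ref{cor:smooth}}

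Recall that $G\le r\gm C$ and $\kappa G=\lambda r\gm C$, and put $q=1-\alpha\mu$. In part (iii), the range $1<\alpha\mu\le2$ needs only \eqref{eq:trivial}. There every power of $q$ is at least $q$, so the right sides are at least $(q+\alpha\mu)G^2/\mu^2=G^2/\mu^2$ and $(q+\alpha\mu)G/\mu=G/\mu$, respectively. We may therefore assume $q\ge0$ in (iii).

Corollary~\ref{cor:smooth} now follows by substituting $s_k=\alpha_k\beta\gm G/\mu$ into Theorem~\ref{thm:main}.

For Corollary~\ref{cor:general}, we have $s_k^2=\alpha_kG^2/\mu$ and
\[
d_k^2\le(\delta_k)_+^2+2\rho\,d_k\le(\delta_k)_+^2+2\epsilon R/\mu^2 .
\]
With Theorem~\ref{thm:main}, this gives (i) and (ii). The additional claim in (ii) holds because $\rho^2\le2\epsilon R/\mu^2$ when $R\ge\epsilon/2$. For (iii), the theorem gives $(\delta_k)_+\le(1-q^k)s_1+q^k\max\{d_0,s_1\}$. Since the square is convex and $s_1^2\ge\alpha\mu\,d_0^2$ by \eqref{eq:trivial},
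\[
(\delta_k)_+^2\le s_1^2+q^k(d_0^2-s_1^2)_+\le s_1^2+q^{k+1}d_0^2 .
\]
Combining the last two displays proves (iii). \qed

\end{document}
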